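# Principally Unimodular Matrices with Nonzero Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral square matrix is principally unimodular if all of its principal minors are 0, 1 or −1. We determine the rank-symmetric, and in particular the symmetric, principally unimodular matrices that have no zero on the diagonal. They are built by a few simple operations from four small matrices and one infinite family. The family comes from circular-arc graphs, and infinitely many of its members are not totally unimodular. We deduce that these matrices can be recognized in polynomial time. With no symmetry assumption, we show that recognition is coNP-complete, even for $(0,\pm1)$-matrices with unit diagonal.

## Introduction

For a matrix $M=(m_{uv})$ with rows and columns indexed by a finite set $V$, write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M[X]$ for $M[X,X]$. An integral matrix $M$ is *principally unimodular (PU)* if $\det M[X]\in\{0,\pm1\}$ for all $X\subseteq V$. It is *rank-symmetric* if $M[X,Y]$ and $M[Y,X]$ always have the same rank. The linear complementarity problem $(q,M)$ asks for $z\ge0$ such that $w=Mz+q\ge0$ and $w^Tz=0$. Cunningham and Geelen [6] proved that an integral matrix $M$ is PU exactly when, for every integral $q$, the basic solutions of $(q,M)$ are integral.

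They also pointed out three gaps in the theory. Seymour's decomposition theorem for totally unimodular matrices [12] had no counterpart for symmetric or skew-symmetric PU-matrices. Neither class had a polynomial-time recognition algorithm. Finally, no family of symmetric PU-matrices was known to compare with the skew-symmetric family that Bouchet [2] obtained from circle graphs. The closest earlier results are due to Geelen [8], who gave an excluded-minor characterization of the supports of symmetric PU-matrices, and to Chandrasekaran, Kabadi and Sridhar [4], who gave an algorithm for the matrices of convex quadratic programs. For the different property of total equimodularity, Pisanu [11] has recently characterized the symmetric matrices.

We give a decomposition theorem, an algorithm, and such a family, for rank-symmetric matrices *with no zero on the diagonal*. We do not settle the problems for arbitrary diagonals, and our results say nothing about skew-symmetric matrices.

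Negating a row preserves both principal unimodularity and rank-symmetry, so it is enough to consider matrices with *unit diagonal*, meaning that $m_{vv}=1$ for all $v$. The graph $G(M)$ has vertex set $V$, distinct vertices $u,v$ being adjacent when $m_{uv}\ne0$. The principal submatrices on its components are the *blocks* of $M$, and $M$ is *connected* if it has one block. When $M$ is a symmetric $(0,\pm1)$-matrix, the *sign* of a cycle is the product of the entries on its edges.

A graph *contains* another if it has it as an induced subgraph. A *hole* is an induced cycle of length at least four. A *claw* is $K_{1,3}$, and a *net* is a triangle with a pendant edge at each vertex. Our first theorem identifies the obstructions.

**Theorem 1** *Let $M$ be a symmetric integral matrix with unit diagonal. The following are equivalent:*

*(a) $M$ is PU.*

*(b) The entries of $M$ are $0,\pm1$, the graph $G(M)$ contains no claw and no net, and an induced cycle of $G(M)$ is positive if and only if its length is divisible by three.*

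A symmetric matrix with unit diagonal that satisfies (b) is called *admissible*. To describe these matrices explicitly we need one family, four small matrices, and three operations.

Let $n\geq 1$, and let $r:\mathbf Z\to\mathbf Z$ be nondecreasing, with
$$v\le r(v),\qquad r(v+n)=r(v)+n,\qquad r(r(r(v)))<v+n\qquad(v\in\mathbf Z).\tag{1}$$
Let $\Gamma$ be the graph on $\mathbf Z$ in which $u<v$ are adjacent when $v\le r(u)$. By (1), no path of length at most three joins distinct integers that are congruent modulo $n$. For $\epsilon=\pm1$, the *arc matrix* $C(r,\epsilon)$ is indexed by $1,\dots,n$. Its $(u,v)$ entry is $\epsilon^t$ if $u$ is equal or adjacent to $v+tn$, and is zero if there is no such integer $t$.

Define
$$D=\begin{pmatrix}1&2\\1&1\end{pmatrix},\qquad
S_7=\begin{pmatrix}
1&0&0&0&1&1&0\\
0&1&0&1&0&1&-1\\
0&0&1&1&1&0&1\\
0&1&1&1&1&1&0\\
1&0&1&1&1&1&0\\
1&1&0&1&1&1&0\\
0&-1&1&0&0&0&1
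\end{pmatrix},\qquad
T_7=\begin{pmatrix}
1&1&0&0&0&1&1\\
1&1&1&0&0&0&1\\
0&1&1&1&0&0&0\\
0&0&1&1&1&0&-1\\
0&0&0&1&1&1&-1\\
1&0&0&0&1&1&0\\
1&1&0&-1&-1&0&1
\end{pmatrix},$$
and let $S_6$ be $S_7$ without its last row and column.

The operations are as follows.

- *Switching* negates a row and the corresponding column.
- *Duplicating* $v$ appends a copy of row $v$ and then a copy of column $v$.
- *Twisting* applies to a symmetric matrix $M$ and a bridge $xx'$ of $G(M)$. First duplicate $x$ and $x'$ any number of times, obtaining sets $K\ni x$ and $K'\ni x'$. Then replace the $K$ by $K'$ submatrix by $\begin{pmatrix}B_1&0\\0&-B_2\end{pmatrix}$, and the $K'$ by $K$ submatrix by its transpose. Here each $B_i$ is a $(0,1)$-matrix whose row supports are totally ordered by inclusion.

Switching and duplicating clearly preserve principal unimodularity. We identify matrices that differ only in the names of their indices. The following is the main result.

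**Theorem 2** *Let $M$ be a connected, rank-symmetric, integral matrix with unit diagonal. Then $M$ is PU if and only if it is obtained from $D$ by switching and duplicating, or is obtained by switching, duplicating and twisting from one of the following:*

*(i) an arc matrix $C(r,1)$ in whose graph every hole has length divisible by three;*

*(ii) an arc matrix $C(r,-1)$ in whose graph no hole has length divisible by three;*

*(iii) $S_6$, $S_7$ or $T_7$.*

For example, let $k\ge1$, let $r(v)=v+k$, and let $n$ be $3k+1$ or $3k+2$. The graph of $C(r,-1)$ has no three pairwise nonadjacent vertices. Its holes therefore have length four or five, and the matrix is PU. When $n=3k+1$ the vertices $k,2k,3k,n$ form a negative hole, which gives a 2 by 2 minor equal to $\pm2$. So these matrices are not totally unimodular.

Rank-symmetry makes a sharp difference to the complexity of recognition.

**Theorem 3** *There is a polynomial-time algorithm that, given an integral matrix with no zero on its diagonal, decides whether it is both rank-symmetric and PU. In particular, principal unimodularity of symmetric matrices with no zero on the diagonal can be tested in polynomial time.*

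**Theorem 4** *It is coNP-complete to decide whether a $(0,\pm1)$-matrix with unit diagonal is PU.*

In one natural question about complementarity, the assumption on the diagonal holds automatically.

**Corollary 5** *Let $M$ be a rank-symmetric integral matrix. The following are equivalent:*

*(a) For every nonempty $X\subseteq V$ and every $q\in\mathbf Z^X$, the problem $(q,M[X])$ has a solution, and all of its basic solutions are integral.*

*(b) Each block of $M$ is obtained from $D$ by duplicating, or is $I+A$, where $A$ is the adjacency matrix of a graph containing no claw, no net, and no cycle of length not divisible by three.*

**Proof** By Theorems 1 and 2, (b) says that $M$ is nonnegative and PU and has unit diagonal. Every problem whose matrix is nonnegative with positive diagonal has a solution (Murty [10]), so (a) follows, using [6].

Conversely, (a) implies that $M$ is PU, by [6]. Taking $|X|=1$ and $q=-1$ shows that $M$ has unit diagonal. Suppose that $m_{uv}<0$. Then $m_{vu}\neq0$ and $1-m_{uv}m_{vu}\le1$, so $m_{vu}<0$. The problem with $X=\{u,v\}$ and $q=(-1,-1)^T$ is then infeasible. □

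One direction of Theorem 1 is a calculation.

**Proposition 6** *Every symmetric PU-matrix with unit diagonal is admissible.*

**Proof** The principal minors of order two show that the entries are $0,\pm1$. After switching, an induced cycle of length $h$ and sign $\epsilon$ has matrix $P^{-1}+I+P$, where $P$ is a signed cyclic shift with characteristic polynomial $\lambda^h-\epsilon$. If $\omega$ is a primitive cube root of unity, then
$$|\det(P^{-1}+I+P)|=|\omega^h-\epsilon|^2.\tag{2}$$
When three divides $h$, this is 0 for $\epsilon=1$ and 4 for $\epsilon=-1$. Otherwise it is 3 for $\epsilon=1$ and 1 for $\epsilon=-1$. Finally, a claw has determinant $-2$, and a net with a positive triangle has determinant 2. □

## Arc matrices

A *sun* is the graph $G(S_6)$. A *prism* consists of two triangles joined by a perfect matching. A *wheel* consists of a hole and a vertex adjacent to all of its vertices. A hole is *dominating* if every vertex has a neighbour in it.

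We use the following form of the characterization of proper Helly circular-arc graphs, which rests on a theorem of Tucker [14].

**Theorem 7 (Lin, Soulignac and Szwarcfiter [9])** *Let $G$ contain no claw, net, sun, prism or wheel, and let every hole of $G$ be dominating. Then $G$ is the intersection graph of a family of closed arcs of a circle, such that no arc contains another and no three or fewer arcs cover the circle.* □

Take the circle to be $\mathbf R/\mathbf Z$, and lift the $n$ arcs to intervals $I_v$ $(v\in\mathbf Z)$, numbered in the order of their left ends. Their right ends occur in the same order. Let $r(v)$ be the last index of an interval meeting $I_v$. Then $r$ is nondecreasing and satisfies (1), and $G$ is the graph of $C(r,\pm1)$.

**Lemma 8** *Every hole of the graph of $C(r,\epsilon)$ has sign $\epsilon$. Moreover, let $M$ be a symmetric $(0,\pm1)$-matrix with unit diagonal that has this graph, and in which all triangles are positive. Then $M$ can be switched to $C(r,1)$ or $C(r,-1)$.*

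**Proof** In $\Gamma$, two neighbours of $v$ on the same side of $v$ are adjacent. Hence $\Gamma$ has no holes, and a hole in the graph of $C(r,\epsilon)$ lifts to a monotone path. Write this path as $v_0<v_1<\dots<v_h=v_0+tn$. The hole has sign $\epsilon^t$. If $t\ge2$, then $v_i<v_0+n<v_{i+1}$ for some $i$. These three integers are pairwise adjacent, so the hole contains a triangle, which is impossible. Thus $t=1$.

Now give each edge of $\Gamma$ the sign of the corresponding entry of $M$. Since $\Gamma$ has no holes and its triangles are positive, all of its cycles are positive. So there is $s:\mathbf Z\to\{\pm1\}$ such that each edge $uv$ has sign $s(u)s(v)$. If $\Gamma$ is connected, then $s(v)s(v+n)$ is a constant $\epsilon'$. Otherwise $r(v)=v$ for some $v$. In this case we may extend $s$ periodically from $v+1,\dots,v+n$, and we put $\epsilon'=1$. In both cases, switching at those $v\in\{1,\dots,n\}$ with $s(v)=-1$ gives $C(r,\epsilon')$. □

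## Determinants

The next lemma lets us remove indices without changing the absolute value of a determinant. We write $e_v$ for a unit vector.

**Lemma 9** *Let $M$ be symmetric, and let $A,B$ be disjoint subsets of $V$ of equal size. For $a\in A$ let $f_a=e_a\pm e_{a'}$, where $a'\notin A$. Suppose that*

- *$f_a^TMf_c=0$ for all $a,c\in A$;*
- *each $Mf_a$ vanishes outside $A\cup B$;*
- *$Q=(e_b^TMf_a:b\in B,\ a\in A)$ is a signed permutation matrix.*

*Then $\det M=\pm\det M[V\setminus(A\cup B)]$.*

**Proof** Replacing each $e_a$ by $f_a$ is a unimodular change of basis. In the new basis the bilinear form has matrix
$$\begin{pmatrix}0&Q^T&0\\Q&*&*\\0&*&M[V\setminus(A\cup B)]\end{pmatrix}.\qquad\square$$

In particular, if $M(e_u\pm e_v)=\pm e_w$ with $u,v,w$ distinct, then $\det M=\pm\det M[V\setminus\{u,w\}]$. We call this a *simple reduction*.

We first treat the arc matrices whose rows are shifts of one another. Their graphs are the webs studied by Trotter [13].

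**Lemma 10** *Let $r(v)=v+k$, where $k\ge1$ and $n>3k$. If $M=C(r,\epsilon)$ is as in (i) or (ii) of Theorem 2, then $\det M\in\{0,\pm1\}$.*

**Proof** For $k=1$ this follows from (2), so let $k\ge2$. Every integer $g$ with $n/k\le g\le2n/(k+1)$ is the length of a hole. Indeed, in the sequence $\lfloor in/g\rfloor$ consecutive terms differ by at most $k$, and terms two apart differ by at least $k+1$.

Let $h=\lceil n/k\rceil\ge4$. Then
$$2n\ge2k(h-1)+2=(k+1)h+(k-1)(h-2).$$
So $h$ is the length of a hole. So is $h+1$ if $h\ge5$, and so is $h+2$ if either $h\ge8$, or $h=7$ and $k\ge3$.

In particular some hole has length not divisible by three. Hence $\epsilon=-1$, and no hole has length divisible by three. This leaves two possibilities. One is that $h=7$ and $k=2$, so that $n\in\{13,14\}$. The other is that $h=4$ and $2n/(k+1)<6$, so that $n\in\{3k+1,3k+2\}$. In each case $2k+1$ is coprime to $2n$.

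Now $M=P^{-k}+\dots+P^k$, where $P$ has characteristic polynomial $\lambda^n+1$. The map $\lambda\mapsto\lambda^{2k+1}$ permutes the roots of this polynomial, and so
$$|\det M|=\prod_{\lambda^n=-1}\frac{|\lambda^{2k+1}-1|}{|\lambda-1|}=1.\qquad\square$$

Taking consecutive differences is a standard device for matrices with circular ones; see Bartholdi, Orlin and Ratliff [1]. Here we apply it to rows and columns at the same time.

**Proposition 11** *The matrices in (i) and (ii) of Theorem 2 are PU.*

**Proof** A nonempty principal submatrix of such a matrix is another such matrix, as one sees by restricting $\Gamma$ to a periodic set and renumbering. So it suffices to prove, by induction on $n$, that $M=C(r,\epsilon)$ has determinant $0$ or $\pm1$.

If $r(v)=v$ for some $v$, then after switching and a cyclic reordering, $M$ is a $(0,1)$-matrix with consecutive ones in each row. Such a matrix is totally unimodular. So assume that $r(v)>v$ for all $v$. By (1), $n\ge4$.

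Let $l(v)$ be the least $u$ with $r(u)\ge v$. Define $e_v$ for all integers $v$ by $e_{v+n}=\epsilon e_v$, and put $f_v=e_v-e_{v+1}$. Then $Me_v=e_{l(v)}+\dots+e_{r(v)}$, so
$$Mf_v=\sum_{u=l(v)}^{l(v+1)-1}e_u-\sum_{u=r(v)+1}^{r(v+1)}e_u.\tag{3}$$
Let $a_v=l(v+1)-l(v)$ and $b_v=r(v+1)-r(v)$ be the numbers of terms in the two sums. An index $u$ occurring in (3) differs from $v$ and $v+1$, and is at distance at most two from each in $\Gamma$. So it is congruent to neither.

If $a_v+b_v=0$ for some $v$, then $M$ is singular. If $a_v+b_v=1$, then a simple reduction applies. Each of the sequences $a_v$ and $b_v$ has sum $n$ over a period, so we may assume that $a_v+b_v=2$ for all $v$.

Suppose that $Z=\{v:b_v=0\}$ is nonempty. For $v\in Z$ we have $a_v=2$, and so
$$r^{-1}(v)=\{l(v),l(v)+1\}.$$
Hence $l(v)\in Z$ and $r(l(v))=v$. Thus $l$ maps $Z$ injectively to itself. It commutes with translation by $n$, so it permutes $Z$. It follows that the pairs $\{v,v+1\}$, for $v\in Z$, are distinct fibres of $r$, and hence are disjoint. By (3), $Mf_v=e_{l(v)}+e_{l(v)+1}$ for $v\in Z$. So Lemma 9 applies, with $A$ the set of residues of $Z$ and $B$ the set of residues of $Z+1$. The result follows by induction.

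If some $a_v=0$, the same argument applies after reversing the order of $\mathbf Z$. In the remaining case $b_v=1$ for all $v$, and Lemma 10 applies. □

**Proposition 12** *Twisting a symmetric PU-matrix with unit diagonal gives a PU-matrix.*

**Proof** Let $M$ be obtained from $M_0$ by twisting the bridge $xx'$. We show that $\det M[Z]\in\{0,\pm1\}$, by induction on $|Z|$. Two rows indexed by $K$ agree outside $K'$, and two rows indexed by $K'$ agree outside $K$. Where such rows differ, they differ by $\pm1$. If two such rows of $M[Z]$ differ in at most one position, then $M[Z]$ is singular or has a simple reduction. So assume that this does not happen.

Consider the restriction of $B_i$ to $Z$. If it has two or more rows, take two that are consecutive in the order by inclusion. They differ in at least two columns, and these columns are equal, contrary to our assumption. So it has at most one row. Any two of its columns then differ in at most one position, so it also has at most one column.

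Suppose that $Z$ has two elements in $K$ or two in $K'$. Their rows differ in two positions. Therefore $Z\cap K=\{y,z\}$ and $Z\cap K'=\{y',z'\}$, where
$$M[Z](e_y-e_z)=e_{y'}+e_{z'},\qquad M[Z](e_{y'}-e_{z'})=e_y+e_z.$$
Lemma 9 applies with $A=\{y,y'\}$ and $B=\{z,z'\}$.

Otherwise $M[Z]$ is a principal submatrix of $M_0$, except that the entry on the bridge may have been negated or replaced by zero. The first change can be made by switching. The second gives a direct sum of principal submatrices of $M_0$. □

## Admissible matrices

We now deal with the admissible matrices to which Theorem 7 does not apply.

**Lemma 13** *Let $G$ contain no claw and no net. Let $H$ be a hole, and let $vw$ be an edge such that $v$ has a neighbour in $H$ and $w$ has none. Then $H$ has length four, and the neighbours of $v$ in $H$ are the ends of an edge. In particular, if $G$ is connected, every hole of length at least five is dominating.*

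**Proof** Two nonadjacent neighbours of $v$ in $H$ would give a claw centred at $v$. A single neighbour would be the centre of a claw. So $v$ has exactly two neighbours in $H$, and they are adjacent. If $H$ had length at least five, the resulting triangle would lie in a net. □

In the rest of this section $M$ is connected and admissible, and $G=G(M)$. The graph $G$ contains no wheel: its hole would be positive, since triangles are positive, so it would have length at least six and there would be a claw. Nor does $G$ contain a prism. The three holes of a prism would be negative, but the product of their signs equals the product of the signs of the two triangles.

The *trace* of a vertex $v$ on an induced subgraph $H$ is the set of vertices of $H$ equal or adjacent to $v$. A vertex $v$ outside $H$ is a *copy* of $h\in H$ if it has the same trace as $h$. Replacing $h$ by $v$ then gives a graph isomorphic to $H$.

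We use the following observation twice. Suppose that the traces on every induced subgraph isomorphic to $H$ come from a fixed list, no two members of which differ in exactly one vertex. Then a copy $v$ of $h$ has the same closed neighbourhood in $G$ as $h$. Indeed, a vertex adjacent to just one of them would have traces on $H$ and $H-h+v$ differing in exactly one vertex. Since triangles are positive, $v$ is then a duplicate of $h$, up to switching.

**Lemma 14** *If $G$ contains a sun, then $M$ is obtained from $S_6$ or $S_7$ by switching and duplicating.*

**Proof** Let $H$ be a sun, with stable set $a_1,a_2,a_3$ and triangle $b_1,b_2,b_3$, where $a_i$ is adjacent to $b_j$ for $i\ne j$. Let $v\notin H$ have a neighbour in $H$. There is no claw centred at a vertex $b_i$, so $v$ is adjacent to some $a_j$. There is no claw centred at $v$, so it is not adjacent to all three.

Suppose that $v$ is adjacent to $a_1$ but not to $a_2,a_3$. Then it is not adjacent to $b_1$. If it is adjacent to neither $b_2$ nor $b_3$, then $a_1,b_2,b_3,v,a_3,a_2$ form a net. If it is adjacent to just one, say $b_2$, then $b_2,v,b_3,a_3$ form a claw. So $v$ is a copy of $a_1$.

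Suppose that $v$ is adjacent to $a_2,a_3$ but not to $a_1$. If $v$ is adjacent to $b_1$, then it is adjacent to every vertex of the path $a_2,b_3,b_2,a_3$, since otherwise $b_1$ is the centre of a wheel. So $v$ is a copy of $b_1$. If $v$ is not adjacent to $b_1$, then it is adjacent to neither $b_2$ nor $b_3$, since that vertex would form a claw with $v,a_1,b_1$.

Thus every trace is empty, is the trace of a vertex of $H$, or is a pair $\{a_i,a_j\}$. No two of these differ in exactly one vertex. So copies are duplicates, and we may assume that there are none. A vertex with empty trace cannot be adjacent to one whose trace is a pair, since this gives a claw. As $G$ is connected, the trace of every vertex outside $H$ is a pair.

Any two vertices $v,w$ outside $H$ have a common neighbour $a_i$. They are therefore adjacent, as otherwise $a_i$ is the centre of a claw. Suppose that their traces differ, say $\{a_2,a_3\}$ for $v$ and $\{a_1,a_3\}$ for $w$. Every cycle in $H$ is positive, so the holes $a_1,b_3,a_2,v,w$ and $a_1,b_2,b_1,a_2,v,w$ have the same sign. Their lengths are five and six, a contradiction.

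So the vertices outside $H$ are duplicates of one another, up to switching, and we may assume that there is at most one. Switch so that every edge of $H$ is positive. A vertex outside $H$ lies in a hole of length four, so its two edges have opposite signs. This gives $S_6$ or $S_7$. □

**Lemma 15** *If $G$ contains $G(T_7)$, then $M$ is obtained from $T_7$ by switching and duplicating.*

**Proof** First consider any hole of length six and a vertex $v$ outside it. The trace of $v$ is nonempty by Lemma 13. Since there is no claw, the trace has no isolated vertex and no stable set of size three. It is not a path on four vertices, for that would give a positive hole of length five. So it is an edge, a path on three vertices, or a pair of opposite edges.

Now let $H$ consist of a hole $t_1,\dots,t_6$ and a vertex $z$ adjacent to $t_1,t_2,t_4,t_5$, and let $v\notin H$. Up to the symmetries of $H$, the trace of $v$ on the hole is one of the following.

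- *The edge $t_1t_2$.* Then $v$ is adjacent to $z$, or else $t_1,t_6,z,v$ form a claw. But now $z,t_4,t_5,v,t_3,t_6$ form a net.
- *The edge $t_6t_1$.* If $v$ is adjacent to $z$, then $z,v,t_2,t_4$ form a claw. If not, $z,t_1,t_2,t_5,v,t_3$ form a net.
- *The edges $t_6t_1$ and $t_3t_4$.* If $v$ is adjacent to $z$, then $z,v,t_2,t_5$ form a claw. If not, $z,t_1,t_2,t_4,v,t_3$ form a prism.
- *The edges $t_1t_2$ and $t_4t_5$.* Then $v$ is adjacent to $z$, as in the first case, so $v$ is a copy of $z$.
- *A path with middle vertex $t_i$.* Replacing $t_i$ by $v$ gives another hole of length six. By the first paragraph, the trace of $z$ on it must again be a pair of opposite edges. So $v$ is a copy of $t_i$.

Thus every vertex outside $H$ is a copy. The traces of distinct vertices of $H$ differ in at least two vertices, so all copies are duplicates. Finally, switch so that the edges of the hole and the edge $zt_1$ are positive. The other signs in $H$ are then forced, and we obtain $T_7$. □

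The pair of cliques found in the next proof is a homogeneous pair, a notion familiar from the theory of claw-free graphs [5]. Arguments showing that distance layers are cliques appear in Brandstädt and Dragan [3].

**Lemma 16** *Suppose that $G$ contains neither a sun nor $G(T_7)$, and has a hole that is not dominating. Then, up to switching, $M$ is obtained by twisting from a smaller connected admissible matrix.*

**Proof** Since $G$ is connected, there are $H,v,w$ as in Lemma 13. Let $X$ be the set of neighbours of $v$ that are neither equal nor adjacent to $w$. There is no claw centred at $v$, so $X$ is a clique. Let $K'$ be the set of vertices that have a neighbour in $X$ and are not equal or adjacent to either $v$ or $w$.

Suppose that two vertices of $K'$ are nonadjacent. A common neighbour in $X$ would be the centre of a claw. If there is no common neighbour, then choosing a neighbour of each in $X$ gives a net with $v$ and $w$. So $K'$ is a clique. Let $K$ be the set of vertices in $X$ with a neighbour in $K'$. Then $H$ has two vertices in each of $K$ and $K'$.

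Switch so that all entries of $M[K]$ and $M[K']$ are 1, and consider the bipartite graph formed by the edges between $K$ and $K'$. It has no isolated vertices. Edges with a common end have the same sign, since triangles are positive. Two edges forming an induced matching lie in a hole of length four, and so have opposite signs. The hole $H$ provides two such edges. Hence this graph has exactly two components, one positive and one negative, and neither has an induced matching of size two. So $M[K,K']$ has the form required in the definition of twisting.

**Claim** *Every vertex $u\notin K\cup K'$ is adjacent to all or none of $K$, and to all or none of $K'$.*

Suppose not. Then $u$ is adjacent to just one of two vertices that lie in the same clique and in different components. So there are edges $xx'$ and $yy'$ in different components, with $x,y\in K$, such that $u$ distinguishes $x$ from $y$ or distinguishes $x'$ from $y'$. In particular $u\ne v,w$. The trace of $u$ on the hole $x,y,y',x'$ has no isolated vertex. By symmetry we may take it to be $\{x,x',y\}$, $\{x,x',y'\}$ or $\{x,x'\}$.

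In the first two cases $u$ is not adjacent to $w$, since there is no claw centred at $u$. In the first case $u$ is adjacent to $v$, or else $y,u,v,y'$ form a claw. So $u\in K$. In the second case $u$ is not adjacent to $v$, or else $v,u,y,w$ form a claw. So $u\in K'$. Both conclusions are contradictions.

In the third case there are four possibilities.

- If $u$ is adjacent to neither $v$ nor $w$, then $v,x,y,w,u,y'$ form a net.
- If it is adjacent only to $v$, then $v,u,y,w$ form a claw.
- If it is adjacent to both, then $u,v,x,w,y,x'$ form a sun.
- If it is adjacent only to $w$, then the hole $w,v,y,y',x',u$ and the vertex $x$ form $G(T_7)$.

This proves the claim.

Since triangles are positive, the rows indexed by $K$ agree outside $K'$, and those indexed by $K'$ agree outside $K$. Obtain $M_0$ by deleting all of $K\cup K'$ except the ends of one positive edge $xx'$ between the two cliques. Then $M_0$ is connected and admissible. If $xx'$ were not a bridge of $G(M_0)$, it would lie in an induced cycle. Replacing it by a negative edge between $K$ and $K'$ would give an induced cycle of $G$ with the same length and the opposite sign. So $xx'$ is a bridge, and twisting it gives $M$. □

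## Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Proposition 6, it remains to show that an admissible matrix $M$ is PU. We use induction on $|V|$. Principal submatrices of $M$ are admissible, so only $\det M$ is in question, and we may assume that $M$ is connected.

If $G(M)$ contains a sun or $G(T_7)$, then Lemma 14 or 15 applies. Either two rows of $M$ are equal up to sign, or $M$ can be switched to one of $S_6,S_7,T_7$. These have determinants $-1,-1,0$.

Otherwise, if some hole is not dominating, the result follows from Lemma 16, Proposition 12 and induction. In the remaining case Theorem 7 applies. By Lemma 8, $M$ can then be switched to a matrix as in (i) or (ii) of Theorem 2, and Proposition 11 completes the proof. □

**Proof of Theorem 2.** We first check that $S_7$ and $T_7$ are admissible. In both graphs every neighbourhood is a union of two cliques, so there is no claw. A net has six vertices and six edges. Any six vertices of $G(S_7)$ span at least seven edges, and the only six vertices of $G(T_7)$ spanning six edges form a hole. All triangles are positive. The holes of $G(S_7)$ have lengths four and five, and are negative. The graph $G(T_7)$ has two negative holes of length four, one positive hole of length six, and no others.

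So the matrices in (iii) are PU by Theorem 1, and $D$ is clearly PU. Together with Propositions 11 and 12, this shows that all of the matrices described in the theorem are PU.

Conversely, let $M$ be PU. If $M$ is symmetric, then it is admissible, and the case analysis in the proof of Theorem 1 gives the required construction by induction.

Suppose that $M$ is not symmetric. For an edge $uv$ put $p_{uv}=m_{uv}m_{vu}$. This is nonzero by rank-symmetry, so it is 1 or 2. Call the edge *single* or *double* accordingly. Since $M$ is not symmetric, there is a double edge. An induced path $u,v,w$ has determinant $1-p_{uv}-p_{vw}$, so both of its edges are single. Hence the ends of a double edge have the same closed neighbourhood.

For a triangle $u,v,w$, put $c=m_{uw}m_{wv}m_{vu}$ and $c'=m_{uv}m_{vw}m_{wu}$. Then
$$cc'=p_{uv}p_{vw}p_{wu},\qquad|1-p_{uv}-p_{vw}-p_{wu}+c+c'|\le1.$$
The submatrix $M[\{w,u\},\{w,v\}]$ is singular exactly when $c=p_{uv}$, and $M[\{w,v\},\{w,u\}]$ is singular exactly when $c'=p_{uv}$. The same holds for the other two edges. So, by rank-symmetry, if one of $c,c'$ equals one of the three values of $p$, then $c=c'$. The displayed conditions allow the following.

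| values of $p$ | possible $(c,c')$, up to order |
|---|---|
| $1,1,1$ | $(1,1)$ |
| $2,1,1$ | $(1,2)$ |
| $2,2,1$ | $(2,2)$ or $(1,4)$ |
| $2,2,2$ | $(2,4)$ |

Thus a triangle has either no double edge, with $c=c'=1$, or two double edges, with $c=c'=2$.

Let $uv$ be double. Any other vertex adjacent to $u$ or $v$ is joined to one of them by a double edge, and so has the same closed neighbourhood as they do. By connectedness, $G(M)$ is complete. Every vertex other than $u,v$ is therefore joined to $u$ or $v$ by a single edge.

Finally, let $xx'$ be single and let $w$ be any other vertex. In their triangle $c=c'=p_{xw}$, so $m_{xw}=m_{xx'}m_{x'w}$ and $m_{wx}=m_{wx'}m_{x'x}$. Since $m_{xx'}=m_{x'x}=\pm1$, the index $x$ is a duplicate of $x'$, up to switching. So $M$ is obtained by switching and duplicating from $M[\{u,v\}]$, and hence from $D$. □

## Recognition

**Proof of Theorem 3.** Reject if a diagonal entry is not $\pm1$, or if the positions of the nonzero entries are not symmetric. Otherwise negate rows to obtain unit diagonal, and treat each block separately.

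By deleting duplicates up to sign, we can test whether a block arises from $D$ by switching and duplicating. Such a block is rank-symmetric and PU. By Theorems 1 and 2, any other block is rank-symmetric and PU exactly when it is admissible.

We check symmetry and the entries directly. We check claws, nets, and the signs of induced cycles of length at most five by enumeration. Suppose that the block passes these tests. It remains to check the holes of length at least six.

For each induced path $v_1,\dots,v_5$, let $F$ be the subgraph induced by $v_1$, $v_5$, and the vertices that are not equal or adjacent to any of $v_2,v_3,v_4$. The holes containing the path correspond to the induced paths of $F$ from $v_5$ to $v_1$. Since $v_3$ has no neighbour in $F$, Lemma 13 shows that $F$ has no hole of length at least five.

Call a walk $u_0,u_1,\dots$ in $F$ *locally induced* if $u_i$ and $u_j$ are distinct and nonadjacent whenever $j-i\in\{2,3\}$. Such a walk is an induced path. For otherwise, choose $u_i,u_j$ equal or adjacent, with $j-i\ge2$ as small as possible. Then $j-i\ge4$. If they were equal, $u_i,u_{j-1}$ would be a closer pair. So $u_i,\dots,u_j$ is a hole of length at least five, a contradiction.

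We can search the locally induced walks from $v_5$ while recording only the last three vertices, the length modulo three, and the sign. This is a reachability problem with $O(|V|^3)$ states. It decides whether a hole containing $v_1,\dots,v_5$ has the wrong sign. There are at most $|V|^5$ paths to consider. □

**Proof of Theorem 4.** A principal minor other than $0,\pm1$ certifies that a matrix is not PU, so the problem is in coNP.

Fortune, Hopcroft and Wyllie [7] proved that it is NP-complete to decide whether a loopless digraph, with distinct vertices $s_1,t_1,s_2,t_2$, has vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Given an instance, add new vertices $s,t$ and three *special* arcs $(s,s_1)$, $(t_1,s_2)$ and $(t_2,t)$. The two paths exist exactly when some directed path from $s$ uses all three special arcs.

Let $E$ be the resulting set of arcs, and let $V=E\cup\{0\}$. For $e,f\in E$, put $m_{ef}=1$ if $e$ and $f$ have the same tail, and $m_{ef}=-1$ if the head of $e$ is the tail of $f$. Put $m_{00}=1$, put $m_{0f}=1$ for $f=(s,s_1)$, and put $m_{e0}=1$ for each special arc $e$. All other entries are zero.

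Arcs with the same tail have equal columns. So we need only consider $M[X]$ and $M[X\cup\{0\}]$ for sets $X\subseteq E$ of arcs with distinct tails. The directed cycles of such a set are disjoint, and there is a unique maximal walk in $X$ from $s$.

Write $M=I-P$. A principal minor of $M$ is a sum over families of disjoint cycles in the weighted digraph of $P$, each cycle contributing the negative of its weight as a factor. On $X\cup\{0\}$ these cycles are of two kinds, and all have weight one. There is one for each directed cycle of $X$. There is also one through 0 for each special arc $e$ on the walk from $s$, using the initial segment $W_e$ that ends at the first occurrence of $e$. With brackets denoting indicators, it follows that
$$\det M[X]=[X\text{ has no directed cycle}],$$
$$\det M[X\cup\{0\}]=\det M[X]-\sum_e[\text{every directed cycle of }X\text{ has an arc in }W_e].$$

Suppose that $X$ has a directed cycle. The term for $(s,s_1)$ is zero, because that arc lies on no cycle. If the walk reaches $t$, then it meets no cycle, so any term for $(t_2,t)$ is also zero. Hence the second determinant is 0 or $-1$.

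If $X$ has no directed cycle, the second determinant is 1 minus the number of special arcs on the path from $s$. So all principal minors lie in $\{0,\pm1,-2\}$, and $-2$ occurs exactly when the two disjoint paths exist. □

## Remarks

Theorem 2 has the same outline as Seymour's theorem, with a basic family, a few sporadic matrices and some composition operations, although its proof does not use that theorem. The 5 by 5 totally unimodular matrix representing Seymour's sporadic matroid $R_{10}$ is not sporadic here. Up to switching it is $C(r,-1)$ with $n=5$ and $r(v)=v+1$.

By Theorem 4, unless NP equals coNP, no description that can be verified in polynomial time extends Theorem 2 to all PU-matrices with nonzero diagonal.

Principal pivoting turns the matrices of Theorem 2 into rank-symmetric PU-matrices that may have zeros on the diagonal. A decomposition theorem for arbitrary diagonals would have to account for these, as well as for all matrices $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ with $A$ totally unimodular. We have not obtained such a theorem, or a recognition algorithm for that larger class.
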